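# On the Minimum Inter-Layer Communication for Event-Triggered Resilient Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event triggering has been proposed to limit the traffic between a consensus network under False Data Injection (FDI) attack and the auxiliary layer that protects it. This paper determines how far that traffic can be reduced. We consider $N$ single-integrator followers on an unweighted, undirected, connected graph. The ratio of the Euclidean attack bound to the error allowed at each follower is denoted by $\rho$. Schemes that update a whole layer at once need at least $\rho N/2$ scalar messages per unit time when $\rho$ exceeds four times the smallest degree. For $\rho\ge N^{-3/2}$, we construct a layer of hysteresis relays whose long-run message rate is $O(\rho^{3/2}N^{1/4})$ on every such graph. Its triggers are local and have a positive minimum inter-event time (MIET). For fixed $\rho$, this order is optimal among all deterministic causal schemes on a long path with one leader link. We also bound the optimal rate on each graph from both sides by effective resistances. For fixed $\rho$, it is at most polylogarithmic in $N$ on square grids and expanders.

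## I. Introduction

### A. Motivation and Literature Review

A consensus network can be protected against bounded FDI attacks by coupling it to a secure layer of virtual agents [1], [2]. Purohit and Jain [3] drew attention to the communication that this coupling requires, and made it event-triggered in both directions. They bound the attack in the Euclidean norm and ask that every follower approach the leader within a tolerance. Their analysis concerns practical consensus and the exclusion of Zeno behavior. Each of their events transmits the state of an entire layer, and they do not determine how much communication the task requires.

Most results on event-triggered consensus analyze a particular trigger; see the survey [4]. Among results on its limitations, Antunes and Hespanha [5] show, under their assumptions, that event triggering cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control. They count transmissions of the full state. Meister *et al.* [6] compare periodic and level-triggered consensus under Brownian noise, with each event resetting all agents, and find that periodic control is better in large networks.

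Acting on only a few nodes is also well studied. Examples are event-triggered pinning [7], attack and defense placement by effective resistance [8], and actuator scheduling by sparsification [9]. These works address stability, quadratic performance or controllability. To our knowledge, no earlier work determines how the least total message rate for a per-agent guarantee under attack grows with the network size.

### B. A Description of Our Approach

The physical links are corrupted, but they still carry a correction from one agent to its neighbors. A heuristic count shows what this can save. An attack spread evenly over the network moves all agents by the tolerance in time $T=\sqrt N/\rho$. On a path, a correction reaches about $\sqrt T$ agents in that time. Thus about $N/\sqrt T$ corrections are needed in time $T$, which is a rate of $\rho^{3/2}N^{1/4}$.

To attain this rate, a scheme must also withstand attacks that concentrate, move and oscillate. We use several levels of relays. A sparse set of agents reacts weakly to a small error, and denser sets react more strongly to larger errors. The main difficulty is that the relays can make one another switch. We control this effect by an energy estimate in each frequency band.

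The proofs borrow several known tools: level-set truncation from De Giorgi [10], multipliers for monotone nonlinearities from Zames and Falb [11], and the control of quadratic variation by a Besov norm [12]. The relay locations come from Sekanina's ordering of a tree [13], or from resistance-based sparsification [14] through the discrepancy theorem of [15].

### C. Main Features and Contributions

(a) We prove lower bounds for deterministic causal schemes, with arbitrary auxiliary dynamics, gains, triggers and holds. Layer-wise schemes, including both mechanisms of [3], need a rate linear in $N$ once $\rho$ exceeds a degree threshold (Theorem 1). Every scheme obeys a bound given by effective resistance (Theorem 2).

(b) We replace the linear virtual agents of [3] by relays that know the leader state. The resulting scheme reaches any prescribed tolerance in finite time and has a positive MIET (Theorem 3).

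(c) For $N\ge112$ and $\rho\ge112^2N^{-3/2}$, we show that the optimal rate on the worst connected graph is
$$\Theta\big(\min\{\rho^{3/2}N^{1/4},\ \rho N^{1/2}\}\big).$$
We also give an upper bound for each graph in terms of effective resistance, with a polylogarithmic factor (Theorem 5).

### D. Preliminaries

*Notations:* The Euclidean and spectral norms are written $\|\cdot\|$. We use $\xi_+=\max\{\xi,0\}$, the all-ones vector $\mathbf 1$, the unit vectors $e_i$, and the semidefinite order $\preceq$. The letter $C$ denotes absolute constants. For a bounded signal $f$, let
$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tf(t)\,dt .$$
This average is subadditive and obeys the Cauchy–Schwarz and Minkowski inequalities. Adding the derivative of a bounded function does not change it.

*Graph Theory:* The followers form an unweighted, undirected, connected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with Laplacian $\mathcal L$. Let $b_i=1$ if agent $i$ hears the leader and $b_i=0$ otherwise, with $b=\sum_ib_i\ge1$. Put $L=\mathcal L+\operatorname{diag}\{b_i\}$. Thus $L_{ii}$ is the degree of $i$, including any leader link.

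Suppose that $\psi$ is nondecreasing and 1-Lipschitz with $\psi(0)=0$, and let $w_i=\psi(x_i)$. Comparing the terms edge by edge gives
$$w^\top Lx\ \ge\ w^\top\mathcal Lw\ \ge\ 0. \tag{1}$$

## II. System and Attack Models and Problem Description

### A. Physical Layer and Attack Model

Let $x_i$ be the deviation of follower $i$ from the constant leader state. As in [3], communication within a layer is continuous and is not counted. The deviations satisfy
$$\dot x=-Lx+u+d, \tag{2}$$
where $u$ is supplied by the auxiliary layer and $d_i$ is the sum of the injections on the links entering agent $i$.

**Assumption 1.** The attack $d$ is measurable and $\|d(t)\|\le\bar D$ for all $t$, where $\bar D>0$ is known.

Such attacks are called admissible. They may be chosen with full knowledge of the design and the state.

### B. Auxiliary Layer and Resultant System

In [3], the input is $u=\beta K\bar z$. Here $\beta>0$ is a gain, $K$ is invertible, and $\bar z$ is the last transmitted state of a linear auxiliary layer. We allow a wider class of schemes. A *message* is one real number passed, without delay or corruption, between one physical agent and the auxiliary layer in either direction.

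**Definition 1 (Scheme).** A scheme is a deterministic rule for sending messages and forming inputs, with the following properties.

1. The input $u_i(t)$ is locally integrable. It is determined by $t$ and by the values and times of the messages that agent $i$ has received up to $t$.
2. Each initial state and admissible attack produce a unique solution on $[0,\infty)$, with finitely many messages in bounded intervals.
3. The solution and the messages before time $t$ depend on the attack only through its values before $t$.

A scheme is *layer-wise* if all physical agents receive a message whenever one does. Both mechanisms of [3] are layer-wise, since $K$ has no zero row. A scheme is *time-triggered* if its message times do not depend on the attack. Definition 1 permits predictors as well as zero-order holds.

**Definition 2 (Practical Consensus).** A scheme achieves tolerance $\Upsilon>0$ if $\limsup_{t\to\infty}\|x(t)\|_\infty\le\Upsilon$ for every initial state and admissible attack.

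### C. Problem Description

The *message rate* $\mathcal M$ of a scheme is the supremum, over initial states and admissible attacks, of
$$\limsup_{T\to\infty}\frac{\text{number of messages in }[0,T]}{T}.$$

**Problem.** Determine the infimum $\mathcal M^\star$ of $\mathcal M$ over all schemes that achieve tolerance $\Upsilon$.

The answer will involve
$$\rho=\frac{\bar D}{\Upsilon},\qquad \omega_0=\frac{\rho}{\sqrt N},\qquad R_i=\big[(\mathcal L+\omega_0I)^{-1}\big]_{ii}. \tag{3}$$
The number $R_i$ is the effective resistance from $i$ to ground when every node is grounded through a conductance $\omega_0$. Its extreme values over $i$ are denoted by $R_{\min}$ and $R_{\max}$.

## III. Lower Bounds on Inter-Layer Communication

In this section we may assume that every solution eventually satisfies $\|x\|_\infty\le\Upsilon$. Indeed, this holds with any $\Upsilon'>\Upsilon$ in place of $\Upsilon$, and the bounds of both theorems pass to the limit $\Upsilon'\downarrow\Upsilon$.

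**Lemma 1.** *Fix such a scheme, an initial state, a number $h>0$, and a vector $f$ with $\|f\|\le\rho$. There is an admissible attack with the following property. For every sufficiently late window $W_k=[kh,(k+1)h)$, there are $S\subseteq\mathcal V$ and $y\in\mathbb R^N$ such that*
$$\|y\|_\infty\le2,\qquad (Ly)_i\ge2f_i-2/h\quad\text{for all } i\notin S, \tag{4}$$
*and at least $|S|/2$ agents receive a message in $W_k$. If the scheme is time-triggered, every agent in $S$ receives one.*

*Proof.* We build the attack one window at a time. Given its past, consider the continuations $d=\pm\Upsilon f$ on $W_k$. Let $x^\pm$ be the resulting states and $S^\pm$ the sets of agents that receive a message in $W_k$.

If a continuation gives $\|x\|_\infty>\Upsilon$ somewhere in the closure of $W_k$, choose it. Otherwise choose the continuation with the larger set $S^\pm$. The resulting attack is admissible, so the first case occurs only finitely often.

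In the second case, put $S=S^+\cup S^-$ and $\Delta=(x^+-x^-)/\Upsilon$. Then $\Delta(kh)=0$, and $\|\Delta\|_\infty\le2$ on the closed window. An agent $i\notin S$ has the same input in both continuations, so $\dot\Delta_i=-(L\Delta)_i+2f_i$. Hence the mean $y$ of $\Delta$ over $W_k$ satisfies (4). For a time-triggered scheme, $S^+=S^-$. ∎

### A. Layer-Wise and Time-Triggered Schemes

**Theorem 1.** *If $\rho>4\min_iL_{ii}$, every layer-wise scheme achieving tolerance $\Upsilon$ has $\mathcal M\ge\rho N/2$. If $\rho>4\max_iL_{ii}$, the same holds for every time-triggered scheme achieving that tolerance.*

*Proof.* Take $i$ with $\rho>4L_{ii}$, and apply Lemma 1 with $f=\rho e_i$ and $h=2/\rho$. If $i\notin S$, then (4) gives $\rho\le(Ly)_i\le4L_{ii}$, a contradiction. So $i\in S$ in every late window.

A layer-wise scheme therefore sends at least $N$ messages in each late window. A time-triggered scheme sends one to agent $i$. Its schedule does not depend on the attack, so this conclusion holds for all $i$ at once. ∎

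### B. Arbitrary Schemes

**Theorem 2.** *On every connected graph,*
$$\mathcal M^\star\ \ge\ \frac{\rho^2R_{\min}}{100}-\frac{b\,\omega_0}{4}. \tag{5}$$

*Proof.* Apply Lemma 1 with $f=\omega_0\mathbf 1$ and $h=2/\omega_0$, and fix a late window. Let $S'=S\cup\{i:b_i=1\}$ and $g=3\cdot\mathbf 1-y$, so that $1\le g_i\le5$. Put $Q=\mathcal L+(\omega_0/5)I$. For $i\notin S'$, (4) gives
$$(Qg)_i=-(Ly)_i+\omega_0g_i/5\le0 .$$

The matrix $\Gamma=Q^{-1}$ has nonnegative entries, its columns sum to $5/\omega_0$, and $\Gamma_{ss}\ge R_s$. Define
$$p=5\sum_{s\in S'}\frac{\Gamma e_s}{\Gamma_{ss}} .$$
Then $p\ge g$ on $S'$, and $Q(p-g)\ge0$ outside $S'$. A negative minimum of $p-g$ would lie outside $S'$ and would make $Q(p-g)$ negative there. Hence $p\ge g\ge\mathbf 1$ everywhere. Summing the entries gives
$$N\le\frac{25\,|S'|}{\omega_0R_{\min}} .$$
Each late window thus contains at least $\frac12(\omega_0NR_{\min}/25-b)$ messages. Dividing by $h$ and using $N\omega_0^2=\rho^2$ proves (5). ∎

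## IV. Design of Inter-Layer Event Mechanism and Rate Analysis

### A. Multilevel Event-Triggering

Let $\omega_j=2^j\omega_0$. Level $j$ will use a set $S_j$ of agents to counter attacks on the time scale $1/\omega_j$. Let $\Pi_j$ be the diagonal projection onto $S_j$.

**Definition 3 (Hierarchy).** A hierarchy with parameter $\Lambda\ge1$ consists of sets $S_j\subseteq\mathcal V$ and numbers $r_j>0$, $j\ge0$, such that $S_j=\mathcal V$ for all large $j$ and, for all $m\ge j\ge0$,
$$\omega_jI\preceq100\,(\mathcal L+r_j^{-1}\Pi_j), \tag{6a}$$
$$\Pi_j\preceq12\,r_m(\mathcal L+\omega_mI), \tag{6b}$$
$$r_m\le2e^{-4(m-j)/\Lambda}\,r_j. \tag{6c}$$

Condition (6a) makes $S_j$ dense enough to damp the network. Condition (6b) makes it sparse enough that moving many of its members costs much energy. Hierarchies are constructed in the Appendix.

Given a hierarchy, set $\gamma=e^{1/\Lambda}$, $\kappa=10^{-6}\Lambda^{-3}$, and
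$$\delta_j=\frac{\Upsilon\gamma^{-j}}{4\Lambda},\qquad \theta_j=2\sum_{l=0}^j\delta_l,\qquad \mu_j=\frac{\kappa\delta_j}{r_j}, \tag{7}$$
with $\theta_{-1}=0$. Since
$$\sum_{l\ge0}\gamma^{-l}\le1+\Lambda\le2\Lambda, \tag{8}$$
we have $\theta_j\le\Upsilon$. By (6c), $\mu_j\to\infty$. Fix $J$ with $S_J=\mathcal V$ and $\mu_J\ge2\bar D$.

For each $j\le J$ with $i\in S_j$, virtual agent $i$ keeps a relay state $z_{ij}\in\{-1,0,1\}$. The relay is zero before time $0$ and obeys two rules.

- It is *activated*, with $z_{ij}=\operatorname{sgn}x_i$, when $|x_i|\ge\theta_j$.
- It is reset to zero when $|x_i|\le\theta_j-\delta_j$.

Otherwise it keeps its value. In particular, an active relay always has the sign of $x_i$. The input is
$$u_i=-\sum_{j\le J:\ i\in S_j}\mu_jz_{ij}. \tag{9}$$

After each update, the values of $x_i$ at which no relay of agent $i$ switches form an open interval containing the current value. The virtual agent sends $u_i$ and the finite endpoints of this interval. The physical agent holds $u_i$ and reports its state when it reaches an endpoint. After an initial exchange, each switching therefore costs at most four messages.

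**Remark 1.** The virtual agents need the leader state, which can be passed once through the secure, connected auxiliary layer of [3]. They add it to the endpoints before sending them. A physical trigger then only compares the agent's own state with two stored numbers.

**Theorem 3 (Practical Consensus and MIET).** *For any hierarchy and admissible attack, the closed loop (2), (9) satisfies $\|x(t)\|_\infty\le\Upsilon$ for all $t\ge\|x(0)\|/\bar D$. Consecutive events of agent $i$ after time $0$ are separated by at least*
$$\frac{\delta_J}{2L_{ii}(\Upsilon+\|x(0)\|)+\sum_{j\le J}\mu_j+\bar D}. \tag{10}$$

*Proof.* Let $w_i=\operatorname{sgn}(x_i)(|x_i|-\theta_J)_+$. If $w_i\ne0$, the level-$J$ relay of agent $i$ is active. By (1),
$$\frac12\frac{d}{dt}\|w\|^2=w^\top\dot x\le-\mu_J\|w\|_1+\bar D\|w\|\le-\bar D\|w\| .$$
Thus $\|w(t)\|\le(\|x(0)\|-\bar Dt)_+$ while the solution exists, and the denominator in (10) bounds $|\dot x_i|$.

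Consecutive events of one agent occur at different thresholds, and the thresholds are at least $\delta_J$ apart. This proves (10). Events cannot accumulate, so the solution exists for all time. ∎

### B. Bound on the Message Rate

Fix an initial state and an admissible attack. Let
$$a_j=\Big\langle\sum_{i\in S_j}|z_{ij}|\Big\rangle$$
be the mean number of active relays at level $j$. Let $\nu_j(T)$ count the activations at that level in $[0,T]$, and put $n_j=\limsup_{T\to\infty}\nu_j(T)/T$. By Theorem 3 and its proof, $n_j$ is finite and $x,\dot x$ are bounded.

The first lemma shows that each level limits the work left for the next.

**Lemma 2.** *For $0\le j\le J$, we have $\omega_j\mu_j\delta_ja_j\le\alpha$, where $\alpha=50\bar D^2/\kappa$.*

*Proof.* Let $w_i=\psi(x_i)$, where
$$\psi(\xi)=\operatorname{sgn}(\xi)\min\{(|\xi|-\theta_{j-1})_+,\ \delta_j\}.$$
Then $w^\top\dot x$ is the derivative of the bounded function $\sum_i\int_0^{x_i}\psi$. Every relay contributes a nonnegative amount to $-w^\top u$. An active relay at level $j$ contributes $\mu_j\delta_j$, because it has $|x_i|\ge\theta_{j-1}+\delta_j$.

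For $j=0$, multiply (2) by $w^\top$, use (1), and average. This gives
$$\mu_0\delta_0a_0\le\bar D\Upsilon\sqrt N=\bar D^2/\omega_0 .$$

Now let $j\ge1$. If $i\in S_{j-1}$ and $w_i\ne0$, the level-$(j-1)$ relay of agent $i$ is active. It contributes $\mu_{j-1}|w_i|\ge\kappa w_i^2/r_{j-1}$, since $|w_i|\le\delta_{j-1}$. By (1), (6a) and $\kappa\le1$,
$$w^\top\dot x+\mu_j\delta_j\sum_{i\in S_j}|z_{ij}|\ \le\ \bar D\|w\|-\frac{\kappa\omega_{j-1}}{100}\|w\|^2\ \le\ \frac{50\bar D^2}{\kappa\omega_j}.$$
Averaging completes the proof. ∎

Lemma 2 does not exclude many brief activations. To count these, we measure how much $x$ oscillates. Extend $x$ by $x(t)=x(0)$ for $t<0$. For every $m\ge0$, define
$$\eta_m(t)=\int_0^\infty\omega_me^{-\omega_mh}x(t-h)\,dh,\qquad \chi_m=x-\eta_m,$$
$$q_m=\omega_m\big\langle\chi_m^\top(L+\omega_mI)\chi_m\big\rangle .$$
These filters appear only in the analysis. They satisfy $\dot\eta_m=\omega_m\chi_m$.

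**Lemma 3.** *For every $m\ge0$,*
$$q_m\le\bar D^2+2\sum_{j=0}^J\mu_j\delta_j\min\{\omega_ma_j,\ n_j\}. \tag{11}$$

*Proof.* Drop the index $m$. Since $\dot x=\dot\chi+\omega\chi$ and $x=\chi+\eta$, multiplying (2) by $\chi^\top$ gives
$$\chi^\top(L+\omega I)\chi+\frac{d}{dt}\Big(\frac{\|\chi\|^2}{2}+\frac{\eta^\top L\eta}{2\omega}\Big)=\chi^\top d+\chi^\top u .$$
Using $\chi^\top d\le\frac\omega2\|\chi\|^2+\frac{\bar D^2}{2\omega}$, we obtain
$$q\le\bar D^2+2\omega\langle\chi^\top u\rangle. \tag{12}$$

Fix one relay $z=z_{ij}$ and put
$$F_1=(|x_i|-\theta_j)_+,\qquad F_2=\min\{(|x_i|-\theta_j+\delta_j)_+,\ \delta_j\}.$$
For $t,h\ge0$, we claim that
$$z(t)\big[x_i(t-h)-x_i(t)\big]\le F_1(t-h)-F_1(t)+|z(t)|\big[F_2(t-h)-F_2(t)\big]. \tag{13}$$
If $z(t)=0$, then $F_1(t)=0$ and (13) holds. Otherwise, its left side is at most $|x_i(t-h)|-|x_i(t)|$. The claim then follows from $F_1+F_2\ge|x_i|-\theta_j+\delta_j$, which holds at all times and is an equality at time $t$.

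Integrate (13) over $t\in[0,T]$. The $F_1$ terms give at most $hF_1(0)$. The last term gives at most $\delta_j\int_0^T|z|$. It also gives at most $\delta_jh$ on each interval $[t_1,t_2]$ of activity, because
$$\int_{t_1}^{t_2}\big[F_2(t-h)-F_2(t)\big]dt=\int_{t_1-h}^{t_1}F_2-\int_{t_2-h}^{t_2}F_2\le\delta_jh .$$
Sum over $i\in S_j$ and integrate against $\omega e^{-\omega h}dh$. The result is
$$-\int_0^T\sum_{i\in S_j}z_{ij}\chi_i\,dt\le\delta_j\min\Big\{\int_0^T\sum_{i\in S_j}|z_{ij}|\,dt,\ \frac{\nu_j(T)}{\omega}\Big\}+O(1),$$
where the last term does not depend on $T$. By (9),
$$\langle\chi^\top u\rangle\le\sum_{j=0}^J\mu_j\delta_j\min\{a_j,\ n_j/\omega\}.$$
Substituting this into (12) proves (11). ∎

Conversely, brief activations require oscillation at high frequencies.

**Lemma 4.** *For $0\le j\le J$,*
$$n_j\le\omega_ja_j+\frac{1200}{\delta_j^2}\Big(\sum_{m\ge j}\sqrt{r_mq_m}\Big)^2. \tag{14}$$

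*Proof.* Consider the intervals from an activation of a level-$j$ relay to its reset. For each relay, discard any interval that begins at time $0$ or is unfinished at time $T$. This does not affect the rates.

Intervals longer than $1/\omega_j$ occur at rate at most $\omega_ja_j$. Call the remaining intervals *short*, and let $n'$ be their upper rate. For a vector signal $f$, define
$$[f]^2=\limsup_{T\to\infty}\frac1T\sum_{i\in S_j}\ \sum_{[t_1,t_2]}|f_i(t_2)-f_i(t_1)|^2,$$
where the inner sum runs over the short intervals of relay $z_{ij}$ in $[0,T]$. The quantity $[\,\cdot\,]$ satisfies the triangle inequality.

Across a short interval, $x_i$ changes by $\delta_j$ in absolute value. Since $\|\chi_M\|_\infty\le\sup_t\|\dot x\|_\infty/\omega_M$, we can choose $M>j$ with $\|\chi_M\|_\infty\le\delta_j/4$ at all times. Then
$$[\eta_M]^2\ge n'\delta_j^2/4. \tag{15}$$

Write
$$\eta_M=\eta_j+\sum_{m=j}^{M-1}g_m,\qquad g_m=\eta_{m+1}-\eta_m=\chi_m-\chi_{m+1},$$
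and put $p_m=\sqrt{12r_mq_m}$. By (6b) and $\mathcal L\preceq L$,
$$\langle\|\Pi_j\chi_m\|^2\rangle\le p_m^2/\omega_m\qquad(m\ge j). \tag{16}$$
The short intervals of one relay are disjoint. Applying Cauchy–Schwarz on each of them gives
$$[\eta_j]^2\le\omega_j^{-1}\langle\|\Pi_j\dot\eta_j\|^2\rangle\le p_j^2 .$$

All real $s,s'$ satisfy $(s-s')^2\le2\big|\,s|s|-s'|s'|\,\big|$. Hence every absolutely continuous scalar function $f$ satisfies
$$|f(t_2)-f(t_1)|^2\le4\int_{t_1}^{t_2}|f||\dot f|\,dt .$$
Apply this to the entries of $g_m$. Since $\dot g_m=\omega_{m+1}\chi_{m+1}-\omega_m\chi_m$, (16) yields
$$[g_m]^2\le4\langle\|\Pi_jg_m\|^2\rangle^{1/2}\langle\|\Pi_j\dot g_m\|^2\rangle^{1/2}\le4\sqrt2\,(p_m+p_{m+1})^2 .$$
Thus $[g_m]\le\frac52(p_m+p_{m+1})$, and so $[\eta_M]\le5\sum_{m\ge j}p_m$. Together with (15), this proves (14). ∎

We now combine the three estimates by a small-gain argument.

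**Theorem 4.** *For any hierarchy, the scheme (7), (9) has $\mathcal M\le C\Lambda^9\rho^2r_0$.*

*Proof.* Put $P_j=\mu_j\delta_jn_j$ and
$$X=\max\Big\{\alpha,\ \max_{j\le J}\gamma^{-j}P_j\Big\}<\infty .$$
In (11), use the first entry of the minimum for $j>m$ and the second for $j\le m$. By Lemma 2 and (8),
$$q_m\le\bar D^2+2\alpha\sum_{j>m}2^{m-j}+2X\sum_{j\le m}\gamma^j\le7\Lambda\gamma^mX .$$
By (6c) and (8), it follows that
$$\Big(\sum_{m\ge j}\sqrt{q_mr_m/r_j}\Big)^2\le14\Lambda\gamma^jX\Big(\sum_{l\ge0}\gamma^{-3l/2}\Big)^2\le56\Lambda^3\gamma^jX .$$
Multiply (14) by $\mu_j\delta_j=\kappa\delta_j^2/r_j$ and use Lemma 2 again. This gives
$$P_j\le\alpha+67200\,\kappa\Lambda^3\gamma^jX\le\alpha+\tfrac12\gamma^jX .$$
Therefore $X\le\alpha+X/2$, that is, $X\le100\bar D^2/\kappa$. By (6c) and (7),
$$n_j\le\frac{\gamma^jXr_j}{\kappa\delta_j^2}\le3200\,\kappa^{-2}\Lambda^2\rho^2r_0\,\gamma^{-j}.$$
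An activation and its reset cost at most eight messages. Summing over $j$ and using (8) completes the proof. ∎

### C. The Optimal Rate

The following lemma is proved in the Appendix.

**Lemma 5.** *Every connected graph has*

*(a) a hierarchy with $\Lambda=12$ and $r_j=\min\{\omega_j^{-1/2},\omega_j^{-1}\}$, provided that $\omega_0\ge N^{-2}$;*

*(b) a hierarchy with $\Lambda=6\log_2N$ and $r_j=\min\{64R_{\max},\omega_j^{-1}\}$.*

**Theorem 5.** *Let $\Phi=\min\{\rho^{3/2}N^{1/4},\ \rho N^{1/2}\}$.*

*(a) If $\rho\ge N^{-3/2}$, then $\mathcal M^\star\le C\Phi$ on every connected graph.*

*(b) If $N\ge112$ and $\rho\ge112^2N^{-3/2}$, then $\mathcal M^\star\ge\Phi/448$ on a path with one leader link.*

*(c) For every $\rho>0$ and every connected graph,*
$$\frac{\rho^2R_{\min}}{100}-\frac{b\rho}{4\sqrt N}\ \le\ \mathcal M^\star\ \le\ C\rho^2R_{\max}\log^9N .$$

*Proof.* Note that $\Phi=\rho^2\min\{\omega_0^{-1/2},\omega_0^{-1}\}$. Parts (a) and (c) then follow from Theorems 2–4 and Lemma 5.

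For (b), number the nodes along the path and fix $i$. Let $\zeta\in(0,1)$ solve $\zeta+\zeta^{-1}=2+\omega_0$, and put $f_k=\zeta^{|k-i|}$. The form $f^\top(\mathcal L+\omega_0I)f$ is at most its value on the doubly infinite path, which is
$$\zeta^{-1}-\zeta=\sqrt{\omega_0^2+4\omega_0}\le\sqrt5\,\max\{\omega_0^{1/2},\omega_0\}.$$
By Cauchy–Schwarz, $1=f_i^2\le R_i\,f^\top(\mathcal L+\omega_0I)f$. Hence $\rho^2R_{\min}\ge\Phi/\sqrt5$, and (5) gives
$$\mathcal M^\star\ge\Phi/224-\omega_0/4 .$$
The hypotheses imply $\Phi=N\omega_0\min\{\omega_0^{1/2},1\}\ge112\,\omega_0$, which proves (b). ∎

## V. Examples

In these examples there is one leader link, $\rho$ is fixed, and $N\to\infty$.

- **Paths.** The optimal rate is $\Theta(\rho^{3/2}N^{1/4})$. At least one endpoint has $L_{ii}=1$, so Theorem 1 applies whenever $\rho>4$. Any version of the mechanisms in [3] that achieves the tolerance then exceeds the optimal rate by a factor $\Omega(N^{3/4}\rho^{-1/2})$, whatever its matrices, gain and thresholds.

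- **Grids.** Let $\mathcal L^+$ be the pseudoinverse of $\mathcal L$. The spectral decomposition gives $R_i\le1/(N\omega_0)+\mathcal L^+_{ii}$. Since $e_i-\mathbf 1/N$ is the mean of the vectors $e_i-e_k$, convexity bounds $\mathcal L^+_{ii}$ by the largest effective resistance between two nodes. That resistance is $O(\log N)$ on square grids and $O(1)$ on cubic grids [16]. The respective rates are $O(\rho^2\log^{10}N)$ and $O(\rho^2\log^9N)$.

- **Expanders.** Suppose that the degrees are bounded and the algebraic connectivity $\lambda_2$ is bounded away from zero. Then $R_i\ge1/(\mathcal L_{ii}+\omega_0)$ and $\mathcal L^+_{ii}\le1/\lambda_2$. The optimal rate lies between $\Omega(\rho^2)$ and $O(\rho^2\log^9N)$.

- **Vertex-transitive graphs.** All $R_i$ are equal, and $\rho^2R_i=\sum_k\omega_0^2/(\omega_0+\lambda_k)$, where the $\lambda_k$ are the eigenvalues of $\mathcal L$. This sum determines $\mathcal M^\star$ up to a factor $O(\log^9N)$ and the vanishing term $\omega_0/4$.

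## VI. Conclusions and Future Remarks

We determined the worst-case order of inter-layer communication for practical leader-follower consensus under attacks bounded in the Euclidean norm. At a fixed attack bound and tolerance, order $N^{1/4}$ messages per unit time suffice on every unweighted, undirected, connected graph, and this order is necessary on a path. Layer-wise transmission requires order $N$ once $\rho$ exceeds four times the smallest degree.

These results are scaling laws. The constants in the upper bounds are very large, and we make no claim of savings in small networks. The rate is a long-run average, so bursts of messages are allowed, and the MIET bound (10) depends on the network and the initial state. It remains open whether the logarithms in Theorem 5(c) can be removed, and what the optimal rate is when $R_{\min}$ and $R_{\max}$ differ greatly.

## Appendix: Construction of the Hierarchies

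In both constructions, we take $S_j=\mathcal V$ whenever $r_j=1/\omega_j$, which is the case for all large $j$. Condition (6a) is then immediate. Likewise, (6b) is immediate whenever $r_m=1/\omega_m$.

*Proof of Lemma 5(a).* We first order the nodes, following the idea of [13]. Take a rooted spanning tree and a depth-first tour $\pi_0,\dots,\pi_{2N-2}$ from the root that crosses each tree edge once in each direction. The depth of $\pi_t$ has the parity of $t$. Hence the steps $\pi_{2k-1}\to\pi_{2k}$, $1\le k<N$, cross every tree edge exactly once.

Label the root $1$, and give label $k+1$ to the deeper endpoint of the $k$th such step. Each node receives exactly one label. Consecutive labels are joined by nonoverlapping portions of the tour, each with at most three steps. Since the tour uses each tree edge twice, Cauchy–Schwarz gives
$$E(f):=\sum_{k=1}^{N-1}(f_{k+1}-f_k)^2\le6f^\top\mathcal Lf. \tag{17}$$

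For $\omega_j<1$, let $v_j=\lceil\omega_j^{-1/2}\rceil\le N$, and let $S_j$ consist of the labels divisible by $v_j$. Split the labels into consecutive blocks of length $v_j$, attaching any remainder to the last block. Each block $B$ has fewer than $2v_j$ labels and contains exactly one member $s$ of $S_j$.

Every $k\in B$ has $|k-s|<v_j$, so $f_k^2\le2f_s^2+2v_jE_B(f)$, where $E_B$ is the part of $E$ inside $B$. Summing and using (17),
$$\|f\|^2\le4v_j\,f^\top\Pi_jf+24v_j^2\,f^\top\mathcal Lf .$$
Since $v_j\le2\omega_j^{-1/2}$, this proves (6a).

Now let $m\ge j$ with $\omega_m<1$. For $s\in S_j$, let $B_s$ consist of the $v_m$ labels ending at $s$. These sets are disjoint because $v_m\le v_j$. Average the inequality $f_s^2\le2f_k^2+2(v_m-1)E_{B_s}(f)$ over $k\in B_s$, and sum over $s$. By (17),
$$f^\top\Pi_jf\le2\omega_m^{1/2}\|f\|^2+12\,\omega_m^{-1/2}f^\top\mathcal Lf ,$$
which proves (6b). Finally, $r_m/r_j\le2^{-(m-j)/2}\le e^{-(m-j)/3}$ gives (6c). ∎

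*Proof of Lemma 5(b).* We use the following theorem of Kyng, Luh and Song [15, Theorem 1.4], which strengthens the Kadison–Singer theorem of [17]. Let $\xi_1,\dots,\xi_N$ be independent real random variables with finite support, let $\phi_1,\dots,\phi_N$ be real vectors, and put
$$\sigma^2=\Big\|\sum_i\operatorname{Var}(\xi_i)(\phi_i\phi_i^\top)^2\Big\|.$$
Then there are values $\varepsilon_i$ in the supports of the $\xi_i$ such that
$$\Big\|\sum_i(\varepsilon_i-\mathbb E\xi_i)\phi_i\phi_i^\top\Big\|\le4\sigma .$$

Suppose that $r_j=64R_{\max}<1/\omega_j$. Put $Q=\mathcal L+\omega_jI$ and $\phi_i=Q^{-1/2}e_i$, so that $\|\phi_i\|^2\le R_{\max}$. Let $\xi_i$ equal $1/r_j$ with probability $\omega_jr_j$, and zero otherwise. Then $\mathbb E\xi_i=\omega_j$ and
$$\sigma^2\le\frac{\omega_j}{r_j}R_{\max}\|Q^{-1}\|=\frac1{64}.$$
With $S_j=\{i:\varepsilon_i\ne0\}$, the theorem gives
$$-\tfrac12Q\preceq r_j^{-1}\Pi_j-\omega_jI\preceq\tfrac12Q .$$
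The left inequality gives $\mathcal L+r_j^{-1}\Pi_j\succeq Q/2$, and hence (6a). The right one gives $\Pi_j\preceq\frac32r_jQ$. This proves (6b), because for $m\ge j$ either $r_m=r_j$ or $r_m=1/\omega_m$.

It remains to check (6c). Since $(\mathcal L+\omega_0I)^{-1}\succeq\mathbf 1\mathbf 1^\top/(N\omega_0)$, we have $r_j\ge1/(N\omega_j)$ for all $j$. Therefore
$$\frac{r_m}{r_j}\le\min\{1,\ N2^{j-m}\}\le\big(N2^{j-m}\big)^{1/\log_2N}=2\cdot2^{-(m-j)/\log_2N}.$$
As $\ln2>2/3$, this gives (6c) with $\Lambda=6\log_2N$. ∎
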